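# Near-Optimal Hadamard Sampling of Images with Crossing and Touching Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh coefficients decay slowly even for very smooth functions, and this is usually counted against Hadamard sampling. We show that it can be an advantage.

Consider images on the unit square which are $C^\alpha$, $\alpha>1$, apart from a fixed number $L$ of $C^\alpha$ edges. The edges may cross, touch or lie arbitrarily close together. We construct $m$ Walsh functions whose samples, if accurate to a sufficiently high fixed power of $1/m$, determine every such image with $L^2$ error $O(m^{-\alpha/2}\log^{12\alpha}m)$. Up to the logarithm, no $m$ linear measurements do better. The reconstruction combines $\ell_1$-minimization with a non-convex fit of boundedly many parameters in each cell of a grid.

For comparison, we prove that $m$ exact Fourier samples, at any real frequencies, leave a worst-case error of at least $c_\epsilon m^{-1/2-\alpha/(4L-2)-\epsilon}$ for every $\epsilon>0$. For two $C^2$ edges the best exponent is therefore $1$ with Hadamard sampling and at most $5/6$ with Fourier sampling.

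## Preface

### Overview of the text

Chapter 1 states the results and relates them to earlier work. Chapters 2, 3 and 4 prepare the tools from compressive sensing, wavelets and the Hadamard transform. Chapter 5 contains the central argument, which recovers an arbitrary arrangement of edges in one small cell. Chapter 6 proves the recovery theorem and the lower bounds. Theorems 2.1 and 5.1 are quoted from the literature.

# Chapter 1. Introduction

## 1.1 Motivation

A single-pixel camera measures inner products between an image and two-valued masks. The standard masks are the rows of a Hadamard matrix, whose continuous counterparts are the Walsh functions. For $x=\sum_{n\ge1}x_n2^{-n}$ and $\gamma=\sum_{n\ge1}\gamma_n2^{n-1}\in\mathbb Z_+$, with binary digits $x_n$ and $\gamma_n$, put

$$r_n(x)=(-1)^{x_n},\qquad r_0=1,\qquad w_\gamma=\prod_{n\ge1} r_n^{\gamma_n}.$$

This is the Paley enumeration. For $\gamma\in\mathbb Z_+^2$ we let $w_\gamma$ be the corresponding tensor product, and call $\check f(\gamma)=\langle f,w_\gamma\rangle$ a *Hadamard sample* of $f$.

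Antun [7] proved that Walsh functions are asymptotically incoherent with Daubechies wavelets. After Lemma 6.2 of that thesis he observed that regularity beyond the first derivative brings no further decay, although it does for Fourier sampling. This raises the question of whether binary masks give less accurate images than Fourier samples, or than unrestricted measurements.

We answer this question for a standard class of piecewise smooth images. The slow decay turns out to be our main tool.

**Example 1.1.** Let $G\in C^1[0,1]$. The primitive of $2^{K+2}r_{K+1}$ is a triangle wave with period $2^{-K}$ and mean $1$. Integration by parts gives

$$\lim_{K\to\infty}2^{K+2}\int_0^1G(x)\,r_{K+1}(x)\,dx=G(0)-G(1).$$

Thus a single Walsh coefficient of high frequency measures a difference of point values. For an image, the same identity gives access to its restriction to a line. A line meets every edge that crosses it, however thin the structure to which the edge belongs. ♣

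## 1.2 Piecewise smooth images

Let $\alpha>1$ and $\nu=\lceil\alpha\rceil$. The norm $\|F\|_{C^\alpha}$ is the largest among the sup norms of the derivatives of order less than $\nu$ and the $(\alpha-\nu+1)$-Hölder seminorms of those of order $\nu-1$.

**Definition 1.2.** Let $L\ge1$ and $B\ge1$. The class $\mathcal E=\mathcal E(\alpha,L,B)$ consists of the real functions on $[0,1]^2$ of the form

$$f=\sum_{S\subseteq\{1,\dots,L\}}F_S\prod_{l\in S}\mathbb 1_{H_l},\tag{1.1}$$

where each $H_l$ is either $\{y<h_l(x)\}$ (*horizontal type*) or $\{x<h_l(y)\}$ (*vertical type*), and all $F_S$ and $h_l$ have $C^\alpha$ norm at most $B$. The graphs of the $h_l$ are the *edges* of $f$.

Classes of this kind are used in [14]. Nothing is assumed about the curvature of the edges, the angles or distances between them, or the smallest size of a jump. Corners, cusps, occlusions and thin filaments are all allowed.

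Our main result is the following.

**Theorem 1.3.** *Let $\alpha>1$, $L\ge1$ and $B\ge1$. There is a constant $C=C(\alpha,L,B)$ with the following property. For every $m\ge2$ there are a set $\Omega\subset\mathbb Z_+^2\cap[0,m^C]^2$ with $|\Omega|\le m$ and a map $\mathcal R:\mathbb R^\Omega\to L^2([0,1]^2)$ such that*

$$\|f-\mathcal R(\mathbf b)\|_2\le C\,m^{-\alpha/2}(\log m)^{12\alpha}$$

*for all $f\in\mathcal E$ and all $\mathbf b$ satisfying $|b_\gamma-\check f(\gamma)|\le m^{-C}$ for $\gamma\in\Omega$.*

We compare this with two lower bounds. Write $\hat f(\xi)=\int_{[0,1]^2}f(z)e^{-2\pi i\xi\cdot z}\,dz$. The *error* of a deterministic recovery method is the supremum of its $L^2$ error over $\mathcal E$, given exact data.

**Theorem 1.4.** *Let $\alpha>1$, $L\ge1$, $B\ge1$ and $\epsilon>0$. There is $c=c(\alpha,L,B,\epsilon)>0$ such that the following holds for all $m\ge1$.*

*(a) Every method using $m$ linear measurements has error at least $c\,m^{-\alpha/2}$.*

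*(b) Every method using $\hat f(\xi_1),\dots,\hat f(\xi_m)$, with fixed $\xi_i\in\mathbb R^2$, has error at least $c\,m^{-\frac12-\frac{\alpha}{4L-2}-\epsilon}$.*

*(c) If $L\ge2$ and each $\xi_i$ may depend on the earlier samples, the error is at least $c\,m^{-\frac12-\frac{\alpha}{2L-2}-\epsilon}$.*

Part (a) is classical, and shows that Theorem 1.3 is optimal up to the logarithm. By (b), Hadamard sampling beats Fourier sampling by a power of $m$ whenever $L\ge2$ and $\alpha>(2L-1)/(2L-2)$. As $L$ grows, the exponents in (b) and (c) tend to $1/2$, while the Hadamard exponent stays at $\alpha/2$.

## 1.3 Earlier results

The estimates of [7] were made for the multilevel theory of Adcock, Hansen, Poon & Roman [4]. Recovery guarantees for Walsh sampling with wavelets followed in the work of Adcock, Antun & Hansen [1], Thesing & Hansen [21], and Moshtaghpour, Bioucas-Dias & Jacques [17]. It is stressed in [21] that smoothness helps in the Fourier case but not in the Walsh case. Adcock, Dexter & Xu [3] treat total variation.

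These guarantees are expressed through sparsity of the wavelet coefficients or of the gradient. For an image with an edge, $m$-term wavelet approximation converges only at the rate $m^{-1/2}$. We know of no published guarantee for Hadamard sampling of $\mathcal E$ with an exponent above $1/2$.

Fourier sampling is known to be optimal up to logarithms for piecewise smooth functions of one variable [2], and for a range of Besov classes [20]. Kutyniok & Lim [15] came arbitrarily close to the rate $m^{-1}$ for $C^2$ images with a single edge of non-vanishing curvature. Images with two smooth pieces are treated algebraically in [16], and the obstacles to a general shearlet theory are examined in [5]. Theorem 1.4 shows that the rate in [15] does not extend to two unrestricted edges.

## 1.4 Sampling along lines

We divide the image into $N^2$ cells, of which $O(N)$ meet an edge. For a fixed local pattern, compressive sensing estimates its inner products with all the cells from about $N$ samples. It remains to find polylogarithmically many patterns which determine the edges inside one cell.

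Our patterns imitate sums of integrals over equally spaced lines, as in Example 1.1. The imitation can fail where an edge is almost tangent to a line, but this happens near only boundedly many positions (Proposition 5.4). The remaining lines still distinguish any two arrangements of polynomial edges (Proposition 5.5). These two propositions are the new part of the argument.

Several ingredients are borrowed:

- The relation between Walsh coefficients and derivatives goes back to Fine [12], and was developed by Dick [9].
- Local polynomial models of edges appear in [8].
- Our treatment of almost tangent edges follows Yomdin's quantitative Sard theorem [23].
- The local fit is a minimum distance estimate in the spirit of Yatracos [22].

Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\alpha,L,B$. A *level-$j$ interval* is a dyadic subinterval of $[0,1)$ of length $2^{-j}$. Its left endpoint is written $x_I$. A *level-$j$ cell* $Q$ is a product of two such intervals, and $f_Q$ is the restriction of $f$ to $Q$, rescaled to the unit square.

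# Chapter 2. Elementary compressive sensing

Let $\sigma_s(v)_1$ be the $\ell_1$-distance from $v$ to the $s$-sparse vectors. The next theorem combines the restricted isometry property of random Hadamard rows [19] with the standard error bound for $\ell_1$-minimization.

**Theorem 2.1** ([13, Thms. 6.12 and 12.31])**.** *Let $\mathbf H$ be an $M\times M$ Hadamard matrix and $2\le2s\le M$. There is a list $\Lambda$ of at most $Cs\log^4M$ rows such that $\mathbf A=|\Lambda|^{-1/2}\mathbf H_\Lambda$ has the following property. If $\|\mathbf Av-\mathbf b\|_2\le\zeta$, then every minimizer $v^\sharp$ of $\|z\|_1$ subject to $\|\mathbf Az-\mathbf b\|_2\le\zeta$ satisfies*

$$\|v-v^\sharp\|_1+\sqrt s\,\|v-v^\sharp\|_2\le C\big(\sigma_s(v)_1+\sqrt s\,\zeta\big).$$

*Here $C$ is an absolute constant.*

We also need to single out one interval with few Walsh functions. For this we use the small-bias sets of Naor & Naor [18].

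**Lemma 2.2.** *For $i\ge0$ and $0<\varepsilon\le\frac12$ there is a set $\Gamma(i,\varepsilon)\subseteq\{0,\dots,2^i-1\}$ of size at most $3(i+1)\varepsilon^{-2}$ with the following property. If $I_0,\dots,I_n$ are distinct level-$i$ intervals and $n\varepsilon\le\frac12$, there is a function*

$$\chi=\sum_{\gamma\in\Gamma(i,\varepsilon)}c_\gamma w_\gamma,\qquad\sum_\gamma|c_\gamma|\le2,\tag{2.1}$$

*such that $\chi=1$ on $I_0$, $\chi=0$ on $I_1,\dots,I_n$, and $|\chi|\le2\varepsilon$ elsewhere.*

*Proof.* Draw $M=\lceil2(i+1)\varepsilon^{-2}\rceil$ indices $\gamma<2^i$ independently and uniformly. Let $\kappa(I,I')$ be the average of $w_\gamma(I)w_\gamma(I')$ over these indices. It depends only on the XOR of the digits of $I$ and $I'$.

By Hoeffding's inequality, the probability that $|\kappa(I,I')|>\varepsilon$ for some $I\ne I'$ is at most $2^{i+1}e^{-M\varepsilon^2/2}<1$. Fix a draw for which this does not happen.

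The matrix $(\kappa(I_a,I_b))_{a,b=0}^n$ equals $\mathrm{Id}+E$ with $\|E\|_{1\to1}\le\frac12$. Hence the solution of $(\mathrm{Id}+E)z=(1,0,\dots,0)^T$ has $\|z\|_1\le2$. Take $\chi=\sum_az_a\kappa(\cdot,I_a)$. □

We call any function of the form (2.1) an *$(i,\varepsilon)$-weight*.

# Chapter 3. Wavelets

## 3.1 Step functions with vanishing moments

We use a variant of Alpert's multiwavelets [6] in which the analysing functions are dyadic step functions, and so have finite Walsh expansions.

Fix $t$ with $2^t\ge\nu$. A polynomial of degree less than $\nu$ is determined by its averages over the level-$t$ intervals, since zero averages force $2^t$ zeros. Let $\Pi u$ be the polynomial of degree less than $\nu$ whose averages fit those of $u$ best in the least squares sense. Then $\Pi$ is a linear projection, bounded from $L^1$ to $L^\infty$. Let $\Pi_j$ apply $\Pi$, rescaled, on each level-$j$ interval.

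Let $\Psi$ be a basis of the level-$(t+1)$ step functions orthogonal to all polynomials of degree less than $\nu$, with $|\psi|\le1$ for $\psi\in\Psi$. The operator $\Pi_1-\Pi_0$ depends only on level-$(t+1)$ averages and annihilates these polynomials. Therefore

$$(\Pi_1-\Pi_0)u=\sum_{\psi\in\Psi}\langle u,\psi\rangle\,\phi_\psi\tag{3.1}$$

for certain fixed bounded functions $\phi_\psi$.

In two variables, $\mathbf\Pi=\Pi\otimes\Pi$ projects onto the space $\mathcal P$ of polynomials of degree less than $\nu$ in each variable. We define $\mathbf\Pi_j$ cell by cell. Formula (3.1) holds for $\mathbf\Pi_1-\mathbf\Pi_0$, with a finite set $\mathbf\Psi$ of level-$(t+1)$ step functions orthogonal to $\mathcal P$.

Let $\Pi^x$ and $\Pi^y$ act in one variable each. Since $\mathrm{Id}-\mathbf\Pi=(\mathrm{Id}-\Pi^y)+\Pi^y(\mathrm{Id}-\Pi^x)$, we have

$$\|g-\mathbf\Pi g\|_1\lesssim\|g-\Pi^yg\|_1+\|g-\Pi^xg\|_1.\tag{3.2}$$

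Call a cell *active* if its closure meets an edge of $f$.

**Lemma 3.1.** *A function $f\in\mathcal E$ has at most $L(B+2)2^j$ active cells of level $j$. For every other level-$j$ cell there is $P\in\mathcal P$ with $\|f_Q-P\|_{C^1}\lesssim2^{-j\alpha}$.*

*Proof.* An edge meets at most $B+2$ closed cells in each column, or in each row, according to its type. On an inactive cell all the indicators in (1.1) are constant, and Taylor's theorem applies. □

## 3.2 Piecewise polynomials on a line

From now on $k$ is an integer exceeding a constant that depends on $\alpha,L,B$. We set

$$\eta=2^{-k},\qquad\theta=\min\{1,\alpha-1\},\qquad q=\lceil3/\theta\rceil,\qquad\rho=\eta^q,\qquad K=(q+2)k.$$

These choices give

$$\rho^\theta\le\eta^3,\qquad2^{-K}=\rho\eta^2.\tag{3.3}$$

Put $\varepsilon'=1/(4L\nu)$, and let $\{\cdot\}$ denote the fractional part. A *detector* is a function

$$T(y)=\chi'(y)\,\psi(\{2^jy\}),$$

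where $0\le j<k$, $\psi\in\Psi$, and $\chi'$ is a $(j,\varepsilon')$-weight. Detectors are bounded by $2$, are orthogonal to the polynomials of degree less than $\nu$, and jump only at points of $\rho\mathbb Z$.

**Lemma 3.2.** *If $u$ is a piecewise polynomial of degree less than $\nu$ on $[0,1]$ with at most $2L\nu$ breakpoints, then*

$$\|u-\Pi u\|_1\lesssim k\max_T|\langle u,T\rangle|+\eta\|u\|_\infty,$$

*where the maximum is over all detectors.*

*Proof.* Write

$$u-\Pi u=\sum_{j<k}(\Pi_{j+1}-\Pi_j)u+(u-\Pi_ku).$$

The last term is supported on at most $2L\nu$ intervals of length $\eta$, so its $L^1$ norm is $\lesssim\eta\|u\|_\infty$.

The term of index $j$ is supported on the at most $2L\nu$ level-$j$ intervals with a breakpoint in their interior. By (3.1), its $L^1$ norm on such an interval $I$ is $\lesssim\max_\psi|\int_Iu(y)\psi(\{2^jy\})\,dy|$.

By Lemma 2.2, choose $\chi'$ equal to $1$ on $I$ and to $0$ on the other intervals with breakpoints. Intervals without breakpoints contribute nothing to $\langle u,T\rangle$. Hence the integral over $I$ equals $\langle u,T\rangle$. □

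# Chapter 4. The Hadamard transform

## 4.1 Local inner products

For $n<2^j$ the definition gives $w_{n+2^j\gamma}(x)=w_n(x)\,w_\gamma(\{2^jx\})$. Consequently, if $\Theta=\sum_\gamma c_\gamma w_\gamma$ is a finite Walsh sum in two variables, then

$$\sum_{Q\text{ of level }j}w_n(Q)\,\langle f_Q,\Theta\rangle=4^j\sum_\gamma c_\gamma\,\check f(n+2^j\gamma),\qquad n\in\{0,\dots,2^j-1\}^2.\tag{4.1}$$

The left side is one row of the Hadamard matrix $\mathbf H_j=(w_n(Q))_{n,Q}$, applied to the vector $(\langle f_Q,\Theta\rangle)_Q$.

## 4.2 Point values

Let $\Delta(x)=2^{K+2}\int_0^xr_{K+1}$. On each level-$K$ interval $U$, this function vanishes at the endpoints, lies between $0$ and $2$, and has mean $1$. For Lipschitz $G$ we get

$$2^{K+2}\int_UG\,r_{K+1}=-\int_UG'\Delta.\tag{4.2}$$

For $0\le i\le k$ define

$$a_i=2^{-i-1}+\sum_{n=i+1}^K2^{-n-1}r_n,\qquad\tau_i=1+2^{K+2}a_i\,r_{K+1}.$$

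The function $\tau_i$ has at most $K+2$ Walsh terms. The next lemma shows that it acts as a Dirac comb with spacing $2^{-i}$.

**Lemma 4.1.** *If $G$ is Lipschitz on the closure of a level-$i$ interval $I$, then*

$$\Big|\int_IG\,\tau_i-2^{-i}G(x_I)\Big|\le2^{1-K}\sum_{U\subseteq I}\operatorname{osc}_UG'.$$

*The sum is over level-$K$ intervals, and $\operatorname{osc}$ is the essential oscillation.*

*Proof.* Let $b$ be the right endpoint of $I$. Since $x_n=(1-r_n(x))/2$, the value of $a_i$ on $U\subseteq I$ is $b$ minus the midpoint of $U$. Integration by parts and (4.2) give

$$\int_IG\,\tau_i-2^{-i}G(x_I)=\int_I\big[(b-x)-a_i(x)\Delta(x)\big]G'(x)\,dx.$$

The bracket is bounded by $2$ in absolute value and has mean zero on every $U$. □

## 4.3 Patterns and line tests

Put $\varepsilon=\varepsilon_0k^{-2}$, where the small constant $\varepsilon_0=\varepsilon_0(\alpha,L,B)$ will be fixed in Proposition 5.5.

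**Definition 4.2 (Patterns).** The set $\mathcal T$ consists of the functions

$$w_\gamma(x)\cdot w_{\gamma'}(y)\psi(\{2^jy\})\qquad\text{and}\qquad2^K(w_\gamma r_nr_{K+1})(x)\cdot w_{\gamma'}(y)\psi(\{2^jy\}),$$

together with their transposes, obtained by exchanging $x$ and $y$. The indices range over

$$\gamma\in\bigcup_{i\le k}\Gamma(i,\varepsilon),\quad0\le n\le K,\quad0\le j<k,\quad\gamma'\in\Gamma(j,\varepsilon'),\quad\psi\in\Psi.$$

**Lemma 4.3.** *We have $|\mathcal T|\lesssim k^9$. Each $\Theta\in\mathcal T$ is a combination of $O(1)$ Walsh functions, with indices below $2^{K+1}$ and coefficients of size $O(2^K)$. Moreover,*

$$|\langle F,\Theta\rangle|\lesssim\|F-P\|_{C^1}\qquad\text{for all }F\in C^1,\ P\in\mathcal P.$$

*Proof.* There are $O(k^6)$ choices of $\gamma$, $O(k)$ choices of $n$, and $O(k^2)$ choices of $(j,\gamma',\psi)$. The second claim holds because $\psi$ has at most $2^{t+1}$ Walsh terms.

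The factor containing $\psi$ annihilates $P$, so we may replace $F$ by $F-P$. The bound is then immediate for patterns of the first kind. For the second kind, apply (4.2) on each level-$K$ interval, where $w_\gamma r_n$ is constant. □

**Definition 4.4 (Line tests).** A *line test* $\lambda$ is given by a level $0\le i\le k$, an $(i,\varepsilon)$-weight $\chi$ and a detector $T$. Its value on a pointwise defined function $g$, and its *kernel*, are

$$\lambda(g)=2^{-i}\sum_{I\text{ of level }i}\chi(I)\int_0^1g(x_I,y)T(y)\,dy,\qquad W_\lambda(x,y)=\chi(x)\tau_i(x)T(y).$$

The transposed functionals, with the transposed kernels, are also line tests.

Let $X\subset\mathbb R$ be finite. A level-$i$ interval $I$ is *clear* of $X$ if $\operatorname{dist}(I,X)>5\cdot2^{-i}$. The test $\lambda$ *avoids* $X$ if $\chi$ vanishes on every level-$i$ interval which is not clear.

At each level, at most $12|X|$ intervals fail to be clear. By expanding $\chi$, $\tau_i$ and $T$, we fix for every line test a representation

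$$W_\lambda=\sum_{\Theta\in\mathcal T}c_{\lambda,\Theta}\,\Theta,\qquad\sum_\Theta|c_{\lambda,\Theta}|\le2\cdot5\cdot2=20.\tag{4.3}$$

# Chapter 5. Edges in a single cell

## 5.1 Polynomial models

A *model* is a function of the form (1.1) whose amplitudes $P_S$ and edge functions $p_l$ are polynomials of degree less than $\nu$, with coefficients bounded by $B+2$. The edges of a model may be arbitrarily close together. The following standard facts give estimates which are uniform over all models.

**Theorem 5.1** ([11, Ch. 3])**.** *Every finite family of semialgebraic sets admits a compatible cylindrical decomposition into semialgebraic cells. If $\Phi(a,x)$ is a semialgebraic real function of a parameter $a$ and of $x\in[0,1]$, then there is an $n$ such that, for every $a$, at most $n$ points divide $[0,1]$ into open intervals on which $\Phi(a,\cdot)$ is monotone.*

We refer to these points as *division points*.

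**Lemma 5.2.** *Let $g$ be a difference of two models, and let $p$ be a polynomial of degree less than $\nu$. The functions*

$$\Phi_g(x)=\|g(x,\cdot)-\Pi g(x,\cdot)\|_1,\qquad E_p(x)=\big|\{y\in[0,1]:|x-p(y)|\le2\eta\}\big|$$

*have $O(1)$ division points, uniformly in $g$, $p$ and $\eta$.*

*Proof.* There are finitely many choices for the types of the edges. Fix one, and let $a$ list all the coefficients and $\eta$.

Suppose a function of $(a,x,y)$ is given, on finitely many semialgebraic pieces, by polynomials in $y$ with coefficients semialgebraic in $(a,x)$. By cylindrical decomposition, its integral in $y$ over a fixed interval is a finite sum of integrals of polynomials between semialgebraic endpoints. It is therefore semialgebraic in $(a,x)$.

Applied to $g$, this shows that the coefficients of $\Pi g(x,\cdot)$ are semialgebraic. Applied to $|g-\Pi^yg|$ and to the indicator defining $E_p$, it shows that $\Phi_g$ and $E_p$ are semialgebraic. Now use Theorem 5.1. □

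**Lemma 5.3.** *Let $X$ be a finite set containing $0$ and $1$. Let $\Phi\ge0$ be bounded, and monotone on each component of $[0,1]\setminus X$.*

*(a) At every level $i$, the sum of $2^{-i}\Phi(x_I)$ over the clear intervals is at most $2\int_0^1\Phi$.*

*(b) Let $\mu$ be the largest value of $|I|\,\Phi(x_I)$ over the clear intervals of level at most $k$, or $0$ if there are none. Then*

$$\int_0^1\Phi\lesssim|X|\,(k\mu+\eta\sup\Phi).$$

*Proof.* (a) If $I$ is clear, then $\Phi$ is monotone on $[x_I-2^{-i},x_I+2^{-i}]\subset(0,1)$. On one half of this interval it is at least $\Phi(x_I)$. Summing over $I$ gives the claim.

(b) Let $d(x)=\operatorname{dist}(x,X)$. The points with $d(x)\le8\eta$ contribute at most $16|X|\eta\sup\Phi$.

For any other $x$, choose $i\le k$ with $8\cdot2^{-i}<d(x)\le16\cdot2^{-i}$. The level-$i$ interval $I\ni x$ and its right neighbour $I'$ are both clear. By monotonicity,

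$$\Phi(x)\le\max\{\Phi(x_I),\Phi(x_{I'})\}\le2^i\mu\le16\mu/d(x).$$

Finally, $\int_{\{d>8\eta\}}dx/d(x)\lesssim|X|k$. □

## 5.2 Patterns imitate line tests

Let $u\in\mathcal E(1+\theta,L,2B)$ have amplitudes $F_S$ and edge functions $h_l$. We say that a model $g$ is *$\eta$-close* to $u$ if their edges have the same types and

$$\|F_S-P_S\|_\infty\le\eta,\qquad\|h_l-p_l\|_\infty\le\eta,\qquad\|h_l'-p_l'\|_\infty\le\eta$$

for all $S$ and $l$. This implies $\|u-g\|_1\lesssim\eta$. The kernels $W_\lambda$ can be as large as $2^K$, so this $L^1$ bound alone does not suffice for the next result.

**Proposition 5.4.** *There is a constant $n_0=n_0(\alpha,L,B)$ with the following property. If $g$ is $\eta$-close to $u$, there is a set $X$ with $|X|\le n_0$ such that*

$$|\langle u,W_\lambda\rangle-\lambda(g)|\lesssim\eta$$

*for every line test $\lambda$ avoiding $X$. Neither $n_0$ nor the implied constant depends on $\varepsilon_0$.*

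*Proof.* The set $Y_l=\{y\in[0,1]:|p_l'(y)|\le3\eta\}$ has $O(1)$ components. Let $X$ consist of $0$, $1$, the division points of every $E_{p_l}$, and one value of $p_l$ from each component of every $Y_l$. This definition is symmetric in the two types, so it suffices to treat an untransposed test $\lambda=(i,\chi,T)$.

*Step 1: straightening the edges.* Let $h_l^*$ be the piecewise affine interpolant of $h_l$ at the points of $\rho\mathbb Z$. Let $u^*$ have amplitudes $F_S$ and edge functions $h_l^*$. Then

$$\|h_l-h_l^*\|_\infty\lesssim\rho^{1+\theta},\qquad\|(h_l-h_l^*)'\|_\infty\lesssim\rho^\theta.$$

For large $k$, both $h_l^*-p_l$ and its derivative are therefore bounded by $2\eta$. By (3.3),

$$|\langle u-u^*,W_\lambda\rangle|\lesssim2^K\rho^{1+\theta}=\rho^\theta\eta^{-2}\le\eta.\tag{5.1}$$

*Step 2: comparison with the model.* For every $x$,

$$\int_0^1|u^*-g|(x,y)\,dy\lesssim\eta+\sum_{l\text{ of vertical type}}E_{p_l}(x).$$

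Also $\int E_{p_l}\le4\eta$ by Fubini's theorem. Since $|\chi|\le2$ and $\chi$ is supported on clear intervals, Lemma 5.3(a) gives

$$|\lambda(u^*)-\lambda(g)|\lesssim\eta.\tag{5.2}$$

*Step 3: transversality.* Consider an edge $x=h_l^*(y)$ of vertical type. If $y\in Y_l$, then $h_l^*(y)$ lies within $3\eta+2\eta$ of $X$. Since $2^{-i}\ge\eta$, it lies outside the closure of every clear interval.

On each of the $O(1)$ components of $[0,1]\setminus Y_l$, the function $h_l^*$ is strictly monotone, with slopes of modulus at least $\eta$. Thus a vertical line over the closure of a clear interval meets the edges of $u^*$ in $O(1)$ points, and at these points $|dy/dx|\lesssim\eta^{-1}$. By dominated convergence,

$$G(x)=\int_0^1u^*(x,y)T(y)\,dy$$

is continuous on the closure of every clear interval.

*Step 4: regularity of $G$.* The edges of $u^*$ consist of $O(1/\rho)$ segments of diameter $O(\rho)$. Each meets $O(1)$ other segments and $O(1)$ of the lines $y\in\rho\mathbb Z$. Let $V$ contain the abscissae of all endpoints of segments, and of all isolated intersections of a segment with another segment or with one of these lines. Then $|V|\lesssim1/\rho$.

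Take an open subinterval of a clear interval which contains no point of $V$. Above it, the edges inside the square form $O(1)$ disjoint segments $y=e(x)$, where coinciding segments are counted once. Between consecutive segments, $u^*$ is a fixed sum of amplitudes. Along each non-horizontal segment, $T$ is constant. Hence

$$G'(x)=\int_0^1\partial_xu^*(x,y)\,T(y)\,dy+\sum_ee'\,T(e(x))\big[u^*(x,e(x)-)-u^*(x,e(x)+)\big],$$

where $\partial_xu^*$ is taken piecewise. The amplitudes are bounded in $C^{1+\theta}$ and $|e'|\lesssim\eta^{-1}$. On the subinterval we therefore have

$$|G'(x)|\lesssim\eta^{-1},\qquad|G'(x)-G'(x')|\lesssim\eta^{-2}|x-x'|^\theta.$$

Together with Step 3, this shows that $G$ is Lipschitz on the closure of every clear interval.

Now apply Lemma 4.1 on each clear interval and sum. The $O(1/\rho)$ level-$K$ intervals meeting $V$ have $\operatorname{osc}G'\lesssim\eta^{-1}$. The others have $\operatorname{osc}G'\lesssim\eta^{-2}2^{-K\theta}$. By (3.3),

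$$|\langle u^*,W_\lambda\rangle-\lambda(u^*)|\lesssim\frac{2^{-K}}{\rho\eta}+\frac{2^{-K\theta}}{\eta^2}\lesssim\eta.\tag{5.3}$$

Adding (5.1), (5.2) and (5.3) completes the proof. □

## 5.3 Line tests separate models

Two models may differ only on a short, thin lens which a coarse set of lines misses. With a fine set of lines, the contributions of different lines may cancel. Lemma 5.3 selects a spacing at which one line can be made to dominate.

**Proposition 5.5.** *If $\varepsilon_0$ is small enough, then for every difference $g$ of two models and every $X$ with $|X|\le2n_0$,*

$$\|g-\mathbf\Pi g\|_1\lesssim k^2\Big(\eta+\sup_{\lambda\text{ avoids }X}|\lambda(g)|\Big).$$

*Proof.* By (3.2) and symmetry, it suffices to bound $D=\int_0^1\Phi_g$. Add $0$, $1$ and the division points of $\Phi_g$ to $X$. The enlarged set $X'$ has $O(1)$ elements. Lemma 5.3(b) gives

$$D\lesssim k\mu+\eta.$$

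If $\mu=0$ we are done. Otherwise $\mu=2^{-i}\Phi_g(x_0)$, where $x_0$ is the left endpoint of an interval $I_0$ of level $i\le k$ which is clear of $X'$.

The slice $g(x_0,\cdot)$ is a bounded piecewise polynomial with at most $2L\nu$ breakpoints. By Lemma 3.2 there is a detector $T$ such that $G(x)=\langle g(x,\cdot),T\rangle$ satisfies

$$\Phi_g(x_0)\lesssim k|G(x_0)|+\eta.$$

Since $T$ annihilates polynomials of degree less than $\nu$, we also have $|G|\le2\Phi_g$ everywhere.

For small $\varepsilon_0$ we have $12|X'|\varepsilon\le\frac12$. Lemma 2.2 then gives an $(i,\varepsilon)$-weight $\chi$ which equals $1$ on $I_0$, vanishes on the intervals not clear of $X'$, and is bounded by $2\varepsilon$ elsewhere. The test $\lambda=(i,\chi,T)$ avoids $X$. By Lemma 5.3(a),

$$|\lambda(g)-2^{-i}G(x_0)|\le4\varepsilon\sum_{I\text{ clear}}2^{-i}\Phi_g(x_I)\le8\varepsilon D.$$

Combining the three displayed estimates, we obtain

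$$D\le Ck^2\big(|\lambda(g)|+\eta\big)+C\varepsilon_0D,$$

with $C$ independent of $\varepsilon_0$. Take $\varepsilon_0\le1/(2C)$. □

## 5.4 The local reconstruction

Let $\mathbf b\in\mathbb R^{\mathcal T}$. For a model $g$ and a set $X$ with $|X|\le n_0$, define the *misfit* of $(g,X)$ as

$$\sup_{\lambda\text{ avoids }X}\Big|\sum_\Theta c_{\lambda,\Theta}\,b_\Theta-\lambda(g)\Big|.$$

If $\|\mathbf b\|_\infty\le\eta$, set $g[\mathbf b]=0$. Otherwise choose a pair $(g,X)$ whose misfit is within $\eta$ of the infimum, and set $g[\mathbf b]=g$.

**Corollary 5.6.** *Suppose that $u$ has an $\eta$-close model, and let $e=\max_\Theta|b_\Theta-\langle u,\Theta\rangle|$. Then*

$$\|(\mathrm{Id}-\mathbf\Pi)(u-g[\mathbf b])\|_1\lesssim k^2(\eta+e).$$

*Proof.* Let $g_0$ be the close model and $X_0$ the set from Proposition 5.4. By (4.3), the pair $(g_0,X_0)$ has misfit $\lesssim\eta+e$.

It follows that $(g[\mathbf b],X)$ has misfit $\lesssim\eta+e$ for some $X$ with $|X|\le n_0$. This includes the case $\|\mathbf b\|_\infty\le\eta$, where the zero model has misfit at most $20\eta$.

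Thus $|\lambda(g_0-g[\mathbf b])|\lesssim\eta+e$ for every test avoiding $X\cup X_0$. Apply Proposition 5.5, and use $\|u-g_0\|_1\lesssim\eta$. □

# Chapter 6. Recovery from Hadamard samples

## 6.1 The recovery estimate

Let $N=2^J$ be large.

**Lemma 6.1.** *There is $C_0=C_0(\alpha,B)$ such that, if $\eta\ge C_0N^{1-\alpha}$, then for every $f\in\mathcal E$ and every level-$J$ cell $Q$, the function $f_Q$ belongs to $\mathcal E(1+\theta,L,2B)$ and has an $\eta$-close model.*

*Proof.* An edge which misses the closure of $Q$ may be replaced by a constant edge function, equal to $-1$ or $2$. Any other edge function becomes $x\mapsto Nh_l((a+x)/N)-a'$ for some integers $a,a'$. This function is bounded by $B+1$, and its derivative is bounded by $B$.

Replace the rescaled edge functions and amplitudes by their Taylor polynomials of degree $\nu-1$ at the origin. The coefficients are bounded by $B+2$. The errors are $O(N^{1-\alpha})$ in $C^1$ for the edges, and $O(N^{-\alpha})$ for the amplitudes. □

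*Proof of Theorem 1.3.* Let $k$ be the largest integer with $2^{-k}\ge C_0N^{1-\alpha}$. Then $\eta\asymp N^{1-\alpha}$ and $k\asymp K\asymp\log N$.

*The sampling set.* Put $s=\lceil L(B+2)N\rceil$, and let $j_0$ be the least integer with $4^{j_0}\ge2s$. For $j_0\le j\le J$, let $\Lambda_j$ be the rows of $\mathbf H_j$ given by Theorem 2.1. Put $\mathcal T_j=\mathbf\Psi$ for $j<J$ and $\mathcal T_J=\mathcal T$. Let $\Sigma_j$ be the set of Walsh indices occurring in the members of $\mathcal T_j$. We define

$$\Omega=\{0,\dots,2^{j_0+t}-1\}^2\ \cup\ \bigcup_{j=j_0}^J\{n+2^j\gamma:n\in\Lambda_j,\ \gamma\in\Sigma_j\}.$$

By Lemma 4.3, $|\Omega|\lesssim N\log^{13}N$, and all indices are below $2^{J+K+1}$. Assume that each sample is known to within $2^{-K}N^{-\alpha-1}$.

We reconstruct the three parts of

$$f=\mathbf\Pi_{j_0}f+\sum_{j=j_0}^{J-1}(\mathbf\Pi_{j+1}-\mathbf\Pi_j)f+(f-\mathbf\Pi_Jf)\tag{6.1}$$

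separately, and let $\mathcal R$ be the sum of the results.

*The coarse part.* The first block of $\Omega$ gives the level-$(j_0+t)$ averages of $f$, and these determine $\mathbf\Pi_{j_0}f$. By Parseval's identity, the resulting $L^2$ error is $\lesssim N^{1/2}N^{-\alpha-1}$.

*The local inner products.* For $j_0\le j\le J$ and $\Theta\in\mathcal T_j$, let $v_{j,\Theta}=(\langle f_Q,\Theta\rangle)_Q$, indexed by the level-$j$ cells. By Lemmas 3.1 and 4.3, all but $s$ of its entries are $O(2^{-j\alpha})$. Hence $\sigma_s(v_{j,\Theta})_1\lesssim2^{j(2-\alpha)}$.

By (4.1), the entries of $\mathbf H_jv_{j,\Theta}$ in the rows $\Lambda_j$ are known to within $\zeta_j=C4^jN^{-\alpha-1}$. Since $\sqrt s\,\zeta_j\lesssim2^{j(2-\alpha)}$, Theorem 2.1 gives vectors $v^\sharp_{j,\Theta}$ with

$$\|v_{j,\Theta}-v^\sharp_{j,\Theta}\|_1+\sqrt N\,\|v_{j,\Theta}-v^\sharp_{j,\Theta}\|_2\lesssim2^{j(2-\alpha)}.\tag{6.2}$$

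*The intermediate levels.* For $j<J$, insert the entries of $v^\sharp_{j,\Theta}$ into the two-dimensional form of (3.1) on each cell. A cell has area $4^{-j}$, so by (6.2) the $L^2$ error at level $j$ is $\lesssim N^{-1/2}2^{-j(\alpha-1)}$. Since $\alpha>1$ and $2^{j_0}\asymp\sqrt N$, these errors sum to $O(N^{-\alpha/2})$.

*The fine part.* For a level-$J$ cell $Q$, put

$$\mathbf b_Q=(v^\sharp_{J,\Theta}(Q))_{\Theta\in\mathcal T},\qquad e_Q=\max_{\Theta\in\mathcal T}|v^\sharp_{J,\Theta}(Q)-v_{J,\Theta}(Q)|.$$

By (6.2) and Lemma 4.3,

$$\sum_Qe_Q\lesssim k^9N^{2-\alpha}.$$

On $Q$ we approximate the last term of (6.1) by $(\mathrm{Id}-\mathbf\Pi)g[\mathbf b_Q]$, rescaled. The rescaled error is $R_Q=(\mathrm{Id}-\mathbf\Pi)(f_Q-g[\mathbf b_Q])$. There are two cases.

If $Q$ is inactive and $e_Q\le\eta/2$, then $\|\mathbf b_Q\|_\infty\le CN^{-\alpha}+\eta/2\le\eta$ for large $N$. So $g[\mathbf b_Q]=0$, and Lemma 3.1 gives $\|R_Q\|_\infty\lesssim N^{-\alpha}$.

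For every other cell we use $\|R_Q\|_\infty\lesssim1$, Lemma 6.1 and Corollary 5.6. They give

$$\|R_Q\|_2^2\lesssim\|R_Q\|_1\lesssim k^2(\eta+e_Q).$$

At most $s$ of these cells are active, and the rest satisfy $\eta<2e_Q$.

The squared $L^2$ error of the fine part is therefore

$$N^{-2}\sum_Q\|R_Q\|_2^2\lesssim N^{-2\alpha}+N^{-2}k^2\Big(s\eta+\sum_Qe_Q\Big)\lesssim k^{11}N^{-\alpha}.$$

*Conclusion.* The total error is $\lesssim N^{-\alpha/2}(\log N)^{11/2}$. For large $m$, choose $N\asymp m/\log^{13}m$ so that $|\Omega|\le m$. The error is then

$$\lesssim m^{-\alpha/2}(\log m)^{(13\alpha+11)/2}\le m^{-\alpha/2}(\log m)^{12\alpha}.$$

Since $K\lesssim\log N$, the largest index and the reciprocal of the noise tolerance are both at most $m^C$. For bounded $m$, take $\Omega=\varnothing$ and $\mathcal R=0$, and enlarge $C$. □

## 6.2 Accuracy of the results

The Fourier lower bound uses a thin bundle of straight edges whose profile is a finite difference. Finite differences are a familiar source of lower bounds in super-resolution [10]. In this section, implied constants may also depend on $n$ and $\epsilon$.

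**Lemma 6.2.** *Let $n\ge2$ and $\epsilon>0$, and let $m$ be large. For any $\xi_1,\dots,\xi_m\in\mathbb R^2$ there is a real function*

$$g=F+\sum_{l=0}^{n-1}F_l\,\mathbb 1_{\{y<h_l(x)\}}$$

*with affine $h_l$, $\|h_l\|_{C^\alpha}\le1$ and $\|F\|_{C^\alpha},\|F_l\|_{C^\alpha}\lesssim1$, such that $\hat g(\xi_i)=0$ for all $i$ and*

$$\|g\|_2\gtrsim m^{-(1+2\epsilon)\left(\frac12+\frac{\alpha}{2n-2}\right)}.$$

*Proof.* Put $R=m^{1+\epsilon}$, $R_1=m^{1+2\epsilon}$ and $\delta=R_1^{-1-\alpha/(n-1)}$. Fix an even function $\kappa\in C_c^\infty(-\frac1{16},\frac1{16})$ with $\kappa\ge0$, $\hat\kappa\ge0$ and $\int\kappa=1$. Then $\hat\kappa\ge\frac12$ on $[-1,1]$.

*High frequencies.* Let $\omega$ range over the unit vectors with $|\omega_1|\le\omega_2/2$. For $|\xi|>R$, the mean of $\min\{1,|\omega^\perp\cdot\xi|^{-1}\}$ over this arc is $\lesssim R^{-1}\log R$. Since $mR^{-1}\log R\to0$, we can choose $\omega$ so that the numbers $s_i=\omega^\perp\cdot\xi_i$ satisfy

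$$\sum_{|\xi_i|>R}|s_i|^{-1}\le\tfrac14.$$

Define $\varphi$ by

$$\hat\varphi(s)=\hat\kappa(s)\prod_{|\xi_i|>R}\cos\frac{\pi s}{2s_i}.$$

This is the convolution of $\kappa$ with a probability measure on $[-\frac1{16},\frac1{16}]$. Hence $\varphi$ is supported in $[-\frac18,\frac18]$, $\|\varphi\|_{C^\alpha}\lesssim1$ and $\|\varphi\|_2\ge2$. Moreover, $\hat\varphi(s_i)=0$ whenever $|\xi_i|>R$.

*Low frequencies.* The profile

$$\beta(u)=\sum_{l=0}^{n-1}(-1)^l\binom{n-1}{l}\mathbb 1_{\{u<l\delta\}}$$

is supported in $[0,n\delta]$ and equals $-1$ on $[0,\delta)$. Its Fourier transform satisfies

$$|\hat\beta(s)|=\frac{|1-e^{-2\pi is\delta}|^{n-1}}{2\pi|s|}\lesssim\delta\min\{1,\delta|s|\}^{n-2}.$$

Define

$$Z(s)=\prod_{|\xi_i|\le R}\Big(1-\frac{\hat\kappa(s/R)}{\hat\kappa(\omega\cdot\xi_i/R)}\Big).$$

Then $Z(\omega\cdot\xi_i)=0$ whenever $|\xi_i|\le R$. Since $m\le R$, the function $Z$ is the Fourier transform of a real measure on $[-\frac1{16},\frac1{16}]$. Every factor lies in $[-1,1]$, so for each fixed $M\ge1/\epsilon$,

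$$|1-Z(s)|\le\min\{2,\,2m\hat\kappa(s/R)\}\lesssim_M(1+|s|/R_1)^{-M}.$$

Let $\tilde\beta$ have Fourier transform $\hat\beta\,(1-Z)$. It is real and supported in $[-\frac18,\frac18]$. Taking $M$ large, we find

$$\|\tilde\beta\|_{C^\alpha}\lesssim\int(1+|s|)^\alpha|\hat\beta|\,|1-Z|\,ds\lesssim\delta^{n-1}R_1^{\alpha+n-1}=1,$$

and $\|\tilde\beta\|_2^2\lesssim\delta^2R_1=o(\delta)$.

*The function.* With $z_0=(\frac12,\frac12)$, put

$$g(z)=\varphi\big(\omega^\perp\cdot(z-z_0)\big)\,(\beta-\tilde\beta)\big(\omega\cdot(z-z_0)\big).$$

It is supported inside the unit square. Its edges are the lines $\omega\cdot(z-z_0)=l\delta$, whose slopes are at most $\frac12$ in modulus, so it has the required form. Further, $\|g\|_2\gtrsim\delta^{1/2}$. Finally,

$$|\hat g(\xi)|=|\hat\varphi(\omega^\perp\cdot\xi)\,\hat\beta(\omega\cdot\xi)\,Z(\omega\cdot\xi)|,$$

which vanishes at every $\xi_i$. □

*Proof of Theorem 1.4.* The optimal errors do not increase with $m$, so we may assume that $m$ is large.

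(a) Take $4m$ disjoint smooth bumps of width $\asymp m^{-1/2}$ and height $\asymp m^{-\alpha/2}$, scaled so that every combination with coefficients in $[-1,1]$ lies in $\mathcal E$. Those combinations on which all measurements vanish form a polytope cut out by at most $2m$ real equations. A vertex has at least $2m$ coefficients equal to $\pm1$. It gives a function $f$ with $\|f\|_2\gtrsim m^{-\alpha/2}$ such that $f$ and $-f$ have the same data.

(b) Apply Lemma 6.2 with $n=2L$. For a small constant $c_1$ we can write $c_1g=f_1-f_2$, where $f_1,f_2\in\mathcal E$ each contain $L$ of the edges. These two functions have the same samples, so the error is at least $c_1\|g\|_2/2$.

(c) Let $\xi_1,\dots,\xi_m$ be the frequencies chosen when all samples are zero. Apply Lemma 6.2 with $n=L$. The functions $\pm c_1g\in\mathcal E$ both produce these frequencies and zero samples, so the error is at least $c_1\|g\|_2$.

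In (b) and (c), starting from a smaller $\epsilon$ gives the stated exponents. □

## 6.3 Summary

For planar piecewise $C^\alpha$ images with a bounded number of edges, Hadamard samples attain the best exponent available to any linear measurements, whatever the arrangement of the edges. Fourier samples fail to do so once $L\ge2$ and $\alpha>(2L-1)/(2L-2)$. The construction rests on the slow decay of Walsh coefficients noted in [7], which lets a few Walsh functions restrict an image to lines.

The result has limitations. The indices in $\Omega$ and the reciprocal of the noise tolerance grow like a power of $m$, and we claim no advantage at a fixed noise level. The local fit is non-convex, and we have not studied its practical cost. Neither the power of the logarithm nor the Fourier exponents are claimed to be sharp. Finally, the proof is two-dimensional. In three dimensions the exceptional set of Proposition 5.4 becomes a curve, which the weights of Lemma 2.2 cannot avoid, and we leave that case open.
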